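# Limits of Hölder stability for strictly monotone polynomial vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far lower semicontinuity of the weak solution map of a vector variational inequality can be improved to a Hölder estimate, when the unperturbed operators are polynomial of degree at most $d$ and strictly monotone on the feasible set. On every convex body in $R^n$, $n\ge3$, we construct bicriteria problems whose solution set has Hölder exponent at most $1/(2^{\lceil n/2\rceil}+1)$ for $d=3$, and at most $1/(2k^{n-1}+1)$ for $d=2k+1\ge5$. In contrast, if the body has a $C^2$ boundary of positive curvature, each single solution is stable under perturbations of the operators with exponent $1/(2d-1)$. This exponent is optimal for $n\ge2$, and it holds for the whole solution set if $d\le2$ or if there is only one criterion. On a ball, with at least two criteria and $n,d\ge3$, the worst exponent of the solution set is $d^{-\Theta(n)}$.

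**Keywords** Parametric vector variational inequality · Strict monotonicity · Polynomial operator · Hölder exponent

## 1 Introduction

Vector variational inequalities go back to Giannessi [4]. They include the optimality conditions of convex multiobjective programs, and their solution sets are usually not singletons. One can therefore ask two different questions about stability: how fast does a given solution move with the data, and how fast does the whole solution set move?

Let $K\subset R^n$ be closed and convex, and let $f=(f_1,\dots,f_m)$ consist of continuous maps from $K$ into $R^n$. We denote by $S(f,K)$ the set of $x\in K$ such that

$$\big(\langle f_1(x),y-x\rangle,\dots,\langle f_m(x),y-x\rangle\big)\notin-\mathrm{Int}\,R^m_+\quad\text{for all }y\in K. \tag{1}$$

In the parametric problem, $f$ depends on a parameter $\mu$ and $K$ on a parameter $\lambda$. For a map $F$ we put

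$$P_F(x,x')=\langle F(x)-F(x'),x-x'\rangle .$$

Thus $F$ is strictly monotone on $K$ if $P_F(x,x')>0$ for distinct $x,x'\in K$. A convex body is a compact convex set with nonempty interior. We write $\bar B$ for the closed unit ball and $\mathrm{haus}$ for the Hausdorff distance.

Building on Yen [18], Lee et al. [10] proved Hölder–Lipschitz continuity of the solution map for strongly monotone operators. Wong [17, Theorem 2.2] obtained lower semicontinuity when the unperturbed operators are strictly monotone on the feasible set near a bounded solution set, and the constraints have the Aubin property. Related sufficient conditions appear in [3,13].

Wong's theorem gives no rate. Polynomial operators, such as the quadratic one in [17, Example 2.4], are the natural class in which to look for one. Stability of polynomial and semialgebraic problems is studied in [5,7,11]. General effective Łojasiewicz inequalities [1,9] give exponents that are exponentially small in $n$, as does the error bound for convex polynomials in [12]. On a ball, Jiang and Li [6] found the dimension-free error bound exponent $1/4$ for quadratic objectives, that is, for affine gradients. We know of no earlier work that determines the exponents for strictly monotone operators of higher degree on a ball.

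We show that the two questions above have very different answers. For operators of degree at most $d$ that are strictly monotone on a positively curved $C^2$ body, every solution is stable with exponent $1/(2d-1)$, whatever $n$ and $m$ are. Yet on every convex body, two cubic criteria can make the exponent of the solution set exponentially small in $n$. For example, there are two strictly convex polynomials of degree six on the ball in $R^{10}$ for which every Pareto point is stable with exponent $1/9$, while the exponent of the Pareto set is at most $1/1025$.

Section 2 gives the construction. Section 3 proves the estimates on curved bodies and shows that the exponent $1/(2d-1)$ is exact. The letters $c,C$ denote positive constants whose values may change.

## 2 A bicriteria construction

Let $\Delta$ be the unit simplex in $R^m$, and put $f_\xi=\sum_i\xi_if_i$ for $\xi\in\Delta$. We begin with two known facts.

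**Lemma 2.1** *Let $K$ be nonempty, compact and convex, and let the $f_i$ be continuous on $K$. Then:*

(a) ([17, Lemma 2.1]) $S(f,K)=\bigcup_{\xi\in\Delta}S(f_\xi,K)$;

(b) (Hartman–Stampacchia, see [8]) *each scalar solution set $S(f_\xi,K)$ is nonempty.*

A polynomial map $F$ is monotone on a convex body exactly when the quadratic form $u\mapsto\langle DF(x)u,u\rangle$ is nonnegative at every point of the body. If this form is positive definite at all but one point, integration along segments shows that $F$ is strictly monotone.

Our first result is the following.

**Theorem 2.2** *Let $K_0\subset R^n$, $n\ge3$, be any convex body. Suppose that one of the following conditions holds:*

(i) *$d=3$ and $N=2^{\lceil n/2\rceil}+1$;*

(ii) *$d=2k+1$ and $N=2k^{n-1}+1$, where $k\ge2$ is an integer.*

*Then there are a polynomial map $F$ of degree $d$ and vectors $e,a\in R^n$ such that the operators*

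$$f_1(\mu,x)=F(x)-\mu a,\qquad f_2(\mu,x)=F(x)-e-\mu a\qquad(\mu\in R)$$

*and the sets $S(\mu)=S(f(\mu,\cdot),K_0)$ have the following properties.*

(a) *Both operators are strictly monotone on $K_0$ for every $\mu$. In case* (ii) *they are gradients.*

(b) *There is $c>0$ such that, for all sufficiently small $\mu>0$,*

$$\sup_{x\in S(0)}\mathrm{dist}(x,S(\mu))\ge c\,\mu^{1/N}.$$

The chain $y_{j+1}=y_j^k$ used below is the classical source of large Łojasiewicz exponents (see [9]). Our task is to make it the solution curve of a strictly monotone problem. In case (i) we use the monotone operator associated with a saddle function, as in [14].

*Proof* An invertible affine substitution $x=Tx'+b$, with $F$ replaced by $T^\top F(Tx'+b)$, preserves degrees, strict monotonicity and the property of being a gradient. It carries solution sets to solution sets and changes distances by bounded factors. We may therefore choose convenient coordinates.

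Place the origin at an exposed point of $K_0$. Choose the first coordinate $y_1$ to be positive on $K_0\setminus\{0\}$, and the positive $y_1$-axis to meet $\mathrm{Int}\,K_0$. Let $e$ be the unit vector of this axis. After a dilation, $K_0\subset\rho\bar B$, where $\rho\in(0,1)$ will be chosen depending only on $n$ and $d$. By convexity there is $\kappa\in(0,1)$ such that

$$U_\tau:=\tau e+\kappa\tau\bar B\subset\mathrm{Int}\,K_0$$

for all small $\tau>0$. Points of $U_\tau$ have norm at most $2\tau$. By Lemma 2.1, for $x\in U_\tau$,

$$x\in S(\mu)\iff F(x)-\mu a\in\{\theta e:0\le\theta\le1\}. \tag{2}$$

In each case we shall prove (a) and, for small $\tau$, the two statements

$$S(0)\text{ contains a point }x_\tau=\tau e+O(\tau^2), \tag{3}$$

$$\mu>0,\quad S(\mu)\cap U_\tau\ne\emptyset\quad\Longrightarrow\quad\mu\le C\tau^N. \tag{4}$$

They imply (b). Indeed, for $\tau=(\mu/(2C))^{1/N}$ the set $S(\mu)$ misses $U_\tau$, so $\mathrm{dist}(x_\tau,S(\mu))\ge\kappa\tau/2$ when $\mu$ is small.

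*Case* (i). Put $p=\lfloor(n-1)/2\rfloor$ and $p'=n-p-1$, so that $p'\in\{p,p+1\}$. Write $x=(y,w)$, where $y=(y_1,\dots,y_p)$ and $w=(w_0,\dots,w_{p'})$. Let $a$ be the unit vector of the $w_0$-axis. With the convention $y_{p+1}=0$, put

$$q_j(y)=y_j^2-y_{j+1}\quad(1\le j\le p).$$

The vector $q(y)$ vanishes only at $y=0$. Let $M(y)$ be the matrix, affine in $y$, for which $M(y)w$ has the components

$$w_j-y_jw_0\quad(1\le j\le p'),\qquad y_jw_j-y_{j+1}w_0\quad(1\le j\le p).$$

The first group vanishes exactly on the multiples of $\omega(y)=(1,y_1,\dots,y_{p'})$, and

$$M(y)\omega(y)=(0,q(y)). \tag{5}$$

Hence $M(y)$ is injective for $y\neq0$. Define

$$\psi(y,w)=\tfrac12\|M(y)w\|^2,\qquad G(y)=(y_1,-q_1(y),\dots,-q_{p-1}(y)),$$

$$F(y,w)=\big(G(y)-\nabla_y\psi(y,w),\ \nabla_w\psi(y,w)\big).$$

This map is cubic. The mixed derivatives of $\psi$ cancel in the quadratic form of $DF$, whose value in the direction $(u,v)$ is

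$$\langle DG(y)u,u\rangle-\langle\nabla^2_{yy}\psi\,u,u\rangle+\|M(y)v\|^2 .$$

We have $DG(0)=I$ and $\nabla_{yy}^2\psi=O(\|w\|^2)$. For small $\rho$ the form is therefore at least $\frac12\|u\|^2+\|M(y)v\|^2$ on $\rho\bar B$. Since $y\ne0$ on $K_0\setminus\{0\}$, assertion (a) follows.

The point $x_\tau$ with $y=(\tau,\tau^2,\dots,\tau^{2^{p-1}})$ and $w=0$ satisfies $F(x_\tau)=\tau e$. This proves (3).

Now let $\mu>0$ and $(y,w)\in S(\mu)\cap U_\tau$, and put $z=M(y)w$. By (2),

$$M(y)^\top z=(\mu,0,\dots,0),\qquad q_j(y)=-\frac{\partial\psi}{\partial y_{j+1}}=O(\tau\|z\|)\quad(j<p).$$

The second relation gives $y_j=y_1^{2^{j-1}}+O(\tau\|z\|)$ by induction on $j\le p$. As $q_p=y_p^2$, we obtain

$$\|q(y)\|\le C\big(\tau^{2^p}+\tau\|z\|\big).$$

Take the scalar product of the first relation with $w$, and then with $\omega(y)$. Using (5), we get

$$\|z\|^2=\mu w_0\le2\mu\tau,\qquad \mu\le\|z\|\,\|q(y)\|.$$

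Consequently

$$\mu\le C\big(\sqrt{\mu\tau}\,\tau^{2^p}+\mu\tau^2\big).$$

For small $\tau$ the last term can be absorbed in the left side. Squaring then gives $\mu\le C\tau^{2^{p+1}+1}$. Since $p+1=\lceil n/2\rceil$, this is (4).

*Case* (ii). Put $p=n-1$, write $x=(y,t)\in R^p\times R$, and let $a$ be the unit vector of the $t$-axis. Again with $y_{p+1}=0$, define

$$Q(y)=\sum_{j=1}^p(y_j^k-y_{j+1})^2,\qquad \varphi(y,t)=y_1^2+(1+t^2)Q(y),\qquad F=\nabla\varphi .$$

The degree of $F$ is $2k+1$, and $Q$ vanishes only at $0$. By the Cauchy–Schwarz inequality, $\|\nabla Q\|^2\le C_0Q$ on the unit ball for some $C_0$. The Hessian form of $\varphi$ in the direction $(u,v)$ is

$$2u_1^2+(1+t^2)\langle\nabla^2Q\,u,u\rangle+4tv\langle\nabla Q,u\rangle+2Qv^2 .$$

Because $k\ge2$, the first two terms add up to $2\|u\|^2$ at the origin. On $\rho\bar B$ the third is at most $Qv^2+4C_0\rho^2\|u\|^2$ in absolute value. For small $\rho$, the form is thus at least $\|u\|^2+Q(y)v^2$ on $\rho\bar B$. This proves (a). It also shows that $Q$ is convex on each slice $\{\|y\|\le\rho,\ y_1=\text{const}\}$.

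We have $\nabla_y\varphi(y,0)=2y+O(\|y\|^2)$. By the inverse function theorem, there is $x_\tau=(y(\tau),0)=\tau e+O(\tau^2)$ with $F(x_\tau)=2\tau e$. This proves (3).

Finally, let $(y,t)\in S(\mu)\cap U_\tau$. By (2), $\partial Q/\partial y_j=0$ for $j\ge2$, and $2tQ(y)=\mu$. So $y$ minimizes $Q$ on its slice. For small $\tau$ it follows that

$$Q(y)\le Q(y_1,y_1^k,\dots,y_1^{k^{p-1}})=y_1^{2k^p}.$$

Hence $\mu\le C\tau^{2k^p+1}$, which is (4). □

These problems satisfy all hypotheses of [17, Theorem 2.2] for the cone $R^2_+$, with a constant feasible set. In case (ii), $S(\mu)$ is the Pareto set of two strictly convex polynomials on $K_0$ that differ by a linear function.

## 3 A rescaling approach

Call a convex body $K_0$ *round* if there are radii $0<r_0\le r_1$ with the following property. Every boundary point of $K_0$ lies on the boundary of a ball of radius $r_0$ contained in $K_0$, and on the boundary of a ball of radius $r_1$ containing $K_0$. We call these the inner and outer balls. By Blaschke's rolling theorem, every body with a $C^2$ boundary of positive curvature is round (see [15]).

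A round body is the intersection of its outer balls. After a dilation we always assume $r_1=1$.

**Lemma 3.1** *Let $K_0$ be round, $\delta,\theta\in[0,1]$, $x_0\in K_0$ and $x\in K_0+\delta\bar B$. Put $x_\theta=x_0+\theta(x-x_0)$. If $\theta(1-\theta)\|x-x_0\|^2\ge5\delta$, then $x_\theta+\delta\bar B\subset K_0$.*

*Proof* For the center $o$ of any outer ball,

$$\|x_\theta-o\|^2=(1-\theta)\|x_0-o\|^2+\theta\|x-o\|^2-\theta(1-\theta)\|x-x_0\|^2\le1+3\delta-5\delta\le(1-\delta)^2 .$$

So $x_\theta+\delta\bar B$ lies in every outer ball. □

**Lemma 3.2** *Let $H$ be a polynomial map that is monotone on an open convex set $\Omega\subset R^p$.*

(a) *The zeros of $H$ in $\Omega$ form a convex set.*

(b) *Suppose that $H(0)=0$, that $DH(0)$ is symmetric, and that $\sigma z\in\Omega$ for $0<\sigma\le1$. If $\langle H(z),z\rangle=0$, then $H(z)=0$.*

*Proof* By Minty's lemma (see [8]), $x\in\Omega$ is a zero exactly when $\langle H(y),y-x\rangle\ge0$ for all $y\in\Omega$. This gives (a).

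For (b), the function $h(x)=\langle DH(x)z,z\rangle$ is nonnegative on $\Omega$, and $\int_0^1h(\sigma z)\,d\sigma=0$. So $h(\sigma z)=0$ on $[0,1]$. As $DH+DH^\top$ is positive semidefinite on the closure of $\Omega$,

$$DH(\sigma z)z+DH(\sigma z)^\top z=0\qquad(0\le\sigma\le1). \tag{6}$$

For $0<\sigma\le1$, the point $\sigma z$ is an interior minimizer of $h$. Hence

$$\frac{d}{d\sigma}\,DH(\sigma z)^\top z=\nabla h(\sigma z)=0 .$$

By (6) and symmetry, $DH(0)^\top z=0$. Therefore $DH(\sigma z)^\top z=0$ on $[0,1]$. Now (6) gives $DH(\sigma z)z=0$, and so $H(z)=H(0)=0$. □

The next proposition is the main step. Weighted rescaling is a familiar tool for convex functions of finite type [16]. Here the weights come from an arc along which the desired inequality would fail.

**Proposition 3.3** *Let $F$ be a polynomial map of degree at most $d$ that is strictly monotone on a round body $K_0$. For every $x_0\in K_0$ there is $c>0$ such that*

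$$P_F(x,x_0)\ge c\|x-x_0\|^{2d}\qquad\text{for all }x\in K_0. \tag{7}$$

*If $d\le2$, then $c$ can be chosen independently of $x_0$.*

*Proof* *Step 1: interior points.* Let $x_0\in\mathrm{Int}\,K_0$. For a unit vector $u$, the polynomial $h_u(\sigma)=\langle DF(x_0+\sigma u)u,u\rangle$ has degree at most $d-1$, and it is nonzero by strict monotonicity. By compactness, the norm of its coefficient vector is bounded below uniformly in $u$. If $x=x_0+ru\in K_0$ with $r>0$, then $r\le2$ and $h_u\ge0$ on $[0,r]$. Equivalence of norms on polynomials gives

$$P_F(x,x_0)=r^2\int_0^1|h_u(r\sigma)|\,d\sigma\ge cr^{d+1}.$$

This implies (7).

*Step 2: an arc at a boundary point.* Translate the boundary point $x_0$ to $0$. Subtracting a constant and a skew-symmetric linear map from $F$ does not change $P_F$. We may thus assume that $F(0)=0$ and that $DF(0)$ is symmetric. Put $P(x)=\langle F(x),x\rangle$. Monotonicity gives

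$$P(\theta x)\le\theta P(x)\qquad(x\in K_0,\ 0\le\theta\le1). \tag{8}$$

Multiplication by $r_0$ maps the outer ball at $0$ onto the inner ball $B_0$ at $0$. By (8), it suffices to prove (7) on $B_0$. Write

$$B_0=\{x:\|x\|^2\le s(x)\},$$

where $s$ is a nonzero linear functional.

Suppose that (7) fails on $B_0$. Since $P>0$ on $B_0\setminus\{0\}$, the point $(0,0)$ lies in the closure of the semialgebraic set

$$\{(x,\eta):x\in B_0\setminus\{0\},\ P(x)=\eta\|x\|^{2d}\}.$$

The analytic curve selection lemma [2] gives an analytic arc $\gamma$ with $\gamma(0)=0$ and $\gamma(\tau)\in B_0\setminus\{0\}$ for small $\tau>0$, along which $\eta\to0$. Replacing $\gamma$ by $\gamma/2$ and using (8), we have

$$2\|\gamma(\tau)\|^2\le s(\gamma(\tau)),\qquad P(\gamma(\tau))=o(\|\gamma(\tau)\|^{2d}). \tag{9}$$

*Step 3: the limit domain.* Let $v_1,\dots,v_p$ be those Taylor coefficients of $\gamma$ that are not in the span of the preceding ones, and let $1\le a_1<\dots<a_p$ be their orders. Put

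$$V=(v_1,\dots,v_p),\qquad T_\tau=\mathrm{diag}(\tau^{a_1},\dots,\tau^{a_p}),\qquad \mathbf 1=(1,\dots,1).$$

Then $\gamma(\tau)=VT_\tau z(\tau)$, where $z(\tau)\to\mathbf1$ as $\tau\downarrow0$.

Since $s(\gamma(\tau))>0$, there is a first index $l$ with $s(v_l)\ne0$. Uniformly for bounded $z$,

$$s(VT_\tau z)=\tau^{a_l}\big(s(v_l)z_l+o(1)\big),\qquad \|VT_\tau z\|^2=\tau^{2a_1}\big(\|v_1\|^2z_1^2+o(1)\big). \tag{10}$$

Put $\beta=\|v_1\|^2$ if $a_l=2a_1$, and $\beta=0$ otherwise. By (9) and (10),

$$a_l\le2a_1,\qquad s(v_l)>\beta .$$

The set

$$\Omega=\{z\in R^p:s(v_l)z_l>\beta z_1^2\}$$

is open, convex and invariant under every $T_\tau$, $\tau>0$. It contains $\sigma\mathbf1$ for $0<\sigma\le1$. By (10), each $z\in\Omega$ satisfies $VT_\tau z\in B_0$ for all small $\tau$.

*Step 4: the limit operator.* Let $G(z)=V^\top F(Vz)$. Give a monomial $z^\nu$ in the component $G_j$ the weight $a_j+\sum_i\nu_ia_i$.

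The span of $v_1$ and $v_l$ meets $\mathrm{Int}\,B_0$, because $s(v_l)>0$. By strict monotonicity, $G_1$ therefore still depends on $z_1$ when all variables other than $z_1,z_l$ are set to zero. So $G_1$ contains a monomial $z_1^iz_l^j$ with $i\ge1$ and $i+j\le d$, where we take $j=0$ if $l=1$. Its weight is at most

$$(1+i+2j)a_1\le2da_1 .$$

Let $b$ be the least weight that occurs in $G$; thus $b\le2da_1$. Let $H\ne0$ consist of the terms of weight $b$. Coefficient by coefficient,

$$H(z)=\lim_{\tau\downarrow0}\tau^{-b}(VT_\tau)^\top F(VT_\tau z).$$

It follows that $H(0)=0$, that $DH(0)$ is symmetric, and that $H$ is monotone on $\Omega$. Moreover, by (9),

$$\langle H(\mathbf1),\mathbf1\rangle=\lim_{\tau\downarrow0}\tau^{-b}P(\gamma(\tau))=0 .$$

Lemma 3.2(b) yields $H(\mathbf1)=0$.

Since $T_\tau H(T_\tau z)=\tau^bH(z)$, the map $H$ vanishes on the whole curve $\{T_\tau\mathbf1:\tau>0\}\subset\Omega$. The functions $1,\tau^{a_1},\dots,\tau^{a_p}$ are linearly independent, so the convex hull of this curve has nonempty interior. By Lemma 3.2(a), $H$ vanishes on that hull. Hence $H=0$, a contradiction. This proves (7).

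*Step 5: uniformity for $d\le2$.* If $d=1$, the symmetric part of the constant matrix $DF$ is positive definite, and the claim is clear.

Let $d=2$. For a unit vector $u$, the function $\ell_u(x)=\langle DF(x)u,u\rangle$ is affine and nonnegative on $K_0$. Strict monotonicity and compactness give $\max_{K_0}\ell_u\ge c_0>0$ for all $u$.

Let $x_0$ and $x=x_0+ru$ belong to $K_0$, let $z$ be their midpoint, and let $x'$ maximize $\ell_u$ on $K_0$. Lemma 3.1 gives $z+(r^2/20)\bar B\subset K_0$. Hence $z+\eta(z-x')\in K_0$ for $\eta=r^2/40$, and so $(1+\eta)\ell_u(z)\ge\eta c_0$. We conclude that $P_F(x,x_0)=r^2\ell_u(z)\ge cr^4$, with $c$ independent of $x$ and $x_0$. □

We return to problem (1), with $F=(F_1,\dots,F_m)$. For $\varepsilon,\delta\in[0,1]$, call $(f,K)$ an *$(\varepsilon,\delta)$-perturbation* of $(F,K_0)$ if $K$ is nonempty, compact and convex, the $f_i$ are continuous on $K$, and

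$$\max_i\max_{x\in K}\|f_i(x)-F_i(x)\|\le\varepsilon,\qquad \mathrm{haus}(K,K_0)\le\delta .$$

The $f_i$ need be neither polynomial nor monotone, and $K$ need not be round.

**Theorem 3.4** *Suppose that*

(i) *$K_0\subset R^n$ is a round body;*

(ii) *$F_1,\dots,F_m$ are polynomial maps of degree at most $d$, strictly monotone on $K_0$.*

*Then the following estimates hold for all $(\varepsilon,\delta)$-perturbations, with constants independent of the perturbation.*

(a) *For each $x_0\in S(F,K_0)$ there is $C(x_0)$ such that*

$$\mathrm{dist}(x_0,S(f,K))\le C(x_0)\big(\varepsilon^{1/(2d-1)}+\delta^{1/2}\big).$$

(b) *If $m=1$ or $d\le2$, then*

$$\mathrm{haus}(S(F,K_0),S(f,K))\le C\big(\varepsilon^{1/(2d-1)}+\delta^{1/2}\big).$$

(c) *If $K_0$ is a ball, then for all $m$ and $d$,*

$$\mathrm{haus}(S(F,K_0),S(f,K))\le C\big(\varepsilon^{1/N}+\delta^{1/2}\big),\qquad N=(8d+8)^{4n+14}.$$

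*Proof* Let $\xi\in\Delta$, $x_0\in S(F_\xi,K_0)$ and $x\in S(f_\xi,K)$, and put $r=\|x-x_0\|$. Suppose that, for some $L\ge2$,

$$P_{F_i}(y,x_0)\ge c\|y-x_0\|^L\qquad(y\in K_0,\ 1\le i\le m). \tag{11}$$

We claim that

$$r\le C\big(\varepsilon^{1/(L-1)}+\delta^{1/2}\big), \tag{12}$$

where $C$ depends only on $c$, $L$ and $d$.

By equivalence of norms, we can fix $\theta=\theta(d)\in[\frac12,1)$ such that every polynomial $g$ of degree at most $d$ satisfies

$$(1-\theta)\max_{[0,1]}|g'|\le\tfrac12\max_{[0,1/2]}|g| .$$

If $\theta(1-\theta)r^2\le5\delta$, then (12) holds. Otherwise, Lemma 3.1 gives

$$x_\theta+\delta\bar B\subset K_0\subset K+\delta\bar B .$$

Comparing support functions shows that $x_\theta\in K\cap K_0$. We test both scalar problems at $x_\theta$ and obtain

$$\langle F_\xi(x_0),x-x_0\rangle\ge0,\qquad\langle f_\xi(x),x-x_0\rangle\le0 .$$

Thus the polynomial $g(\sigma)=\langle F_\xi(x_\sigma)-F_\xi(x_0),x-x_0\rangle$ satisfies $g(1)\le\varepsilon r$. It vanishes at $0$ and is nondecreasing on $[0,\theta]$. Hence

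$$\varepsilon r\ge g(1)\ge g(\theta)-\tfrac12g(\tfrac12)\ge\tfrac12g(\tfrac12)=P_{F_\xi}(x_{1/2},x_0)\ge c(r/2)^L .$$

This proves (12).

By Lemma 2.1, every solution of either vector problem belongs to such a pair $(x_0,x)$. Proposition 3.3 supplies (11) with $L=2d$, which proves (a). If $m=1$, strict monotonicity leaves only one possible $x_0$. If $d\le2$, the constant in (11) is independent of $x_0$. This proves (b).

For (c) we use the following theorem of Basu and Mohammad-Nezhad [1]. Let $A\subset R^q$ be a compact semialgebraic set, and let $g_1,g_2$ be continuous semialgebraic functions on $A$ with $g_1^{-1}(0)\subset g_2^{-1}(0)$. Suppose that $A$ and both graphs are defined by quantifier-free formulas in polynomials of degree at most $D$, where $D\ge2$. Then $|g_2|^L\le C|g_1|$ on $A$ for some $L\le(8D)^{2(q+7)}$.

Apply this with $A=K_0\times K_0$, $g_1=P_{F_i}$, $g_2(x,x')=\|x-x'\|$ and $D=d+1$. Since $K_0$ is bounded, we obtain (11) with $L=N$, uniformly in $x_0$. Now (12) and $\varepsilon\le1$ give (c). □

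Both exponents in (a) and (b) are optimal on every round body of dimension $n\ge2$. It suffices to show this for $m=1$, since an operator can be repeated.

*Example 3.5* Write $x=(t,s)\in R^{n-1}\times R$. Place a boundary point of $K_0$ at $0$, with inner normal $e_n$. Then $\|x\|^2\le2s$ on $K_0$, and $2r_0s\le\|x\|^2$ on $\partial K_0$. For $d\ge2$, put

$$F(t,s)=\big(s^{d-1}t,\ \chi(t,s)\big),\qquad \chi(t,s)=d\,s^{d-1}-\tfrac{d-1}2\|t\|^2s^{d-2}.$$

The symmetric part of $DF$ is diagonal. On $K_0\setminus\{0\}$ its entries are $s^{d-1}>0$ and $\partial\chi/\partial s\ge2(d-1)s^{d-2}>0$. So $F$ is strictly monotone on $K_0$, and $S(F,K_0)=\{0\}$. Also $0\le\chi\le d\,s^{d-1}$ on $K_0$.

Let $x\in\partial K_0\setminus\{0\}$ have outer unit normal $\nu$. The point $r_0(e_n+\nu)$ lies in the inner ball at $0$, so

$$\tfrac{r_0}2\|\nu+e_n\|^2=\langle\nu,r_0(e_n+\nu)\rangle\le\langle\nu,x\rangle\le\|\nu+e_n\|\,\|x\| .$$

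Thus $\|\nu+e_n\|\le2\|x\|/r_0$. The vector

$$v=F(x)+\chi(x)\nu=(s^{d-1}t,0)+\chi(x)(\nu+e_n)$$

therefore satisfies $\|v\|\le C\|x\|^{2d-1}$, and $S(F-v,K_0)=\{x\}$. Letting $x\to0$ shows that $1/(2d-1)$ cannot be increased. For $d=1$, the identity map gives the same conclusion.

The exponent $1/2$ in $\delta$ is the one familiar from metric projections [18]. To see that it is optimal here, take $F(y)=y+e_n$, whose solution is $0$. For $x\in\partial K_0$ near $0$, put

$$K=\{y\in K_0:\ell(y)\ge0\},\qquad\ell(y)=\langle x+e_n,y-x\rangle .$$

Then $S(F,K)=\{x\}$. On $K_0$ we have

$$\ell(y)\ge\tfrac12\|y\|^2-\|x\|\|y\|-C\|x\|^2\ge-C'\|x\|^2,$$

while $\ell(r_0e_n)\ge r_0/2$. Moving any $y\in K_0$ a fraction $O(\|x\|^2)$ of the way to $r_0e_n$ thus brings it into $K$. Hence $\mathrm{haus}(K,K_0)=O(\|x\|^2)$. □

*Example 3.6* Condition (i) cannot simply be omitted from Theorem 3.4. Let $h(t)=\exp(-1/t^2)$, $h(0)=0$, and

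$$K_0=\{(t,s):|t|\le\tfrac12,\ h(t)\le s\le1\},\qquad F=\nabla\big(s^2(1+t^2)\big).$$

The set $K_0$ is a convex body. The symmetric matrix $DF$ has positive trace and determinant $4s^2(1-3t^2)$, so $F$ is strictly monotone on $K_0$. Its solution is $0$. For $x=(t,h(t))$ and $v=F(x)$, we have $S(F-v,K_0)=\{x\}$ and $\|v\|=O(h(t))$. No Hölder estimate holds. □

We finish by combining the two sections. Let $N(n,m,d)$ be the infimum of all $N>0$ with the following property: for each $m$-tuple $F$ of polynomial maps of degree at most $d$ that are strictly monotone on $\bar B\subset R^n$, there is $C$ such that

$$\mathrm{haus}(S(F,\bar B),S(f,\bar B))\le C\varepsilon^{1/N}$$

for all $(\varepsilon,0)$-perturbations.

**Corollary 3.7**

(a) *If $n\ge2$, and $m=1$ or $d\le2$, then $N(n,m,d)=2d-1$.*

(b) *If $n\ge3$, $m\ge2$ and $d\ge3$, then*

$$1+\max\Big\{2^{\lceil n/2\rceil},\ 2\Big\lfloor\frac{d-1}2\Big\rfloor^{n-1}\Big\}\le N(n,m,d)\le(8d+8)^{4n+14}.$$

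*In particular, $\log N(n,m,d)$ then lies between two positive absolute multiples of $n\log d$.*

*Proof* Assertion (a) follows from Theorem 3.4(b) and Example 3.5. In (b), the upper bound is Theorem 3.4(c). The lower bound follows from Theorem 2.2, with one operator repeated if $m>2$. For $d=3,4$ only case (i) of that theorem is needed, since the first term of the maximum is then the larger. □

On a ball, therefore, the exponent deteriorates with the dimension exactly when there are at least two criteria and the degree is at least three. We do not determine the exact value of $N(n,m,d)$ in that range.
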